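\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem{defn}{Definition}[section]

\title{How Many Values of the Characteristic Function Are Needed to Identify a L\'evy System Efficiently?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The noise of a L\'evy system is usually specified by its characteristic function (c.f.). We ask what it costs to reach, from the c.f., the accuracy that the density would allow. We consider $N$ observations of a stable and inverse stable ARMA filter acting on $d$ channels. The noise is infinitely divisible, its Gaussian component has covariance at least $I$, and it has exponential tails on the scale $\sqrt{d\kappa}$. In the worst case over this class, the critical number of evaluations of the c.f.\ is $\kappa^{d/2}$, in the following sense. A fixed set of $(C\kappa\log^3(2d\kappa N))^{d/2}$ frequencies gives the minimax risk for known density up to a factor $1+1/N$. With $\kappa^{(1-\delta)d/2}$ exact and adaptively chosen evaluations, every estimator loses a factor of order at least $\delta\log\kappa$ for some noise. This holds for large $\kappa$ and for a range of $N$ that is non-empty for every $d\ge1$. For large $d$, the estimator may gain almost nothing over the prediction error method. These results are unconditional. Assuming that learning with errors is hard, we also construct noises of growing dimension with a closed-form c.f.\ for which $d$ suitable frequencies give an efficient estimator, yet no polynomial-time method improves asymptotically on the prediction error method at any polynomial sample size.

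\section{Introduction}

L\'evy processes are a standard source of non-Gaussian noise in finance, telecommunication and the natural sciences. Their increments have an explicit c.f., but rarely an explicit density. The maximum likelihood (ML) method is then not directly available, and the prediction error (PE) method may be far from efficient. Gerencs\'er and M\'anfay \cite{GM} asked whether a linear system can be identified as accurately from the c.f.\ of its noise as from the density. They adapted the empirical characteristic function (ECF) method to single-input single-output (SISO) systems, and argued that it becomes efficient when all frequencies are used.

For i.i.d.\ data this principle is due to Feuerverger and McDunnough \cite{FM}; see \cite{Zab} for a recent proof. Estimators using a continuum of frequencies were developed in \cite{CF,CCFG,CK}. These efficiency results concern a fixed law and put no limit on the use of its c.f. For a fixed law and $N\to\infty$, however, even the c.f.\ can be dispensed with, since adaptive estimators are efficient \cite{Kreiss,LM}. To compare the c.f.\ with the density one must therefore count observations and evaluations. For location models with known density, a finite-sample theory is given by Gupta, Lee and Price \cite{GLP}.

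The purpose of this paper is to carry out this comparison for noise with a Gaussian component and exponential tails. We find the critical exponent for the number of evaluations of the c.f., in every dimension and in the worst case over the noise law. The lower bound holds in an explicit range of sample sizes. It applies to all estimators, whether or not they are of ECF type, and allows unlimited computation. We know of no earlier bound of this kind.

The noise laws in this lower bound have long descriptions, so one may hope that a short formula for the c.f.\ removes the difficulty. Under a standard cryptographic assumption we show that in high dimension it does not. Lattice problems have been used before to prove the hardness of learning an \emph{unknown} density or score \cite{BRST,Song}, and of decoding informative quantum measurements \cite{Quantum}. In our example the L\'evy triplet is fully known, and there may be only one unknown parameter.

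\subsection{Discrete-time L\'evy systems}

Let $Z_1,Z_2,\dots$ be the increments of a centred L\'evy process in $\RR^d$. We denote their law by $F$, their c.f.\ by $\varphi=e^{\psi}$ and their covariance by $\Sigma$. We observe
\[
y_t=H(\theta^*,q^{-1})Z_t,\qquad t=1,\dots,N,
\]
with zero initial conditions. Here $q^{-1}$ is the backward shift, and the scalar filter $H=H_1/H_0$ acts on each channel. The polynomials $H_0,H_1$ have constant term $1$ and prescribed maximal degrees. Their remaining coefficients form $\theta\in\RR^p$. The SISO case is $d=1$.

\begin{cond}\label{c:sys}
The parameter lies in a closed ball $D$ of positive radius. For $\theta\in D$, the polynomials $H_0,H_1$ are coprime and have no zeros in the closed unit disc, and at least one of them has its maximal degree.
\end{cond}

This condition is assumed throughout. Constants $c,C>0$ depend only on the degrees and on $D$, and may change from line to line. We write $\|X\|_k=(\E|X|^k)^{1/k}$, $e_i$ for the coordinate vectors, and $G$ for a standard Gaussian vector.

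The estimated innovations are
\[
\varepsilon_t(\theta)=H^{-1}(\theta)y_t=Z_t+\sum_{j=1}^{t-1}\alpha_j(\theta)Z_{t-j},\qquad \alpha_j(\theta^*)=0.
\]
By stability, $\alpha_j$ and its derivatives up to order three are bounded by $Ce^{-cj}$. Moreover,
\begin{equation}\label{e:id}
\max_{1\le j\le p}|\alpha_j(\theta)|\ge c|\theta-\theta^*|.
\end{equation}
Indeed, $H_0^*H_1\sum_{j\ge1}\alpha_jz^j=H_1^*(H_0-H_0^*)-H_0^*(H_1-H_1^*)$. The right side has degree at most $p$. It is an injective linear function of $\theta-\theta^*$ by Condition \ref{c:sys}, and compactness gives (\ref{e:id}). It follows that
\[
R(\theta^*)=\sum_{j\ge1}\nabla\alpha_j(\theta^*)\nabla\alpha_j(\theta^*)^T
\]
is uniformly positive definite. We put $r=\max_D\tr R^{-1}$.

\section{The identification problem and the main results}

The normalized risk of an estimator, and the best risk for known noise, are
\[
\Risk(\hat\theta,F)=\sup_{\theta^*\in D}Nd\,\E|\hat\theta-\theta^*|^2,
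\qquad \Risk^*(F)=\inf_{\hat\theta}\Risk(\hat\theta,F).
\]
Let $f$ be the density of $Z$, $\rho=-\nabla f/f$ its score, and $J=\E\rho(Z)\rho(Z)^T$ its Fisher information. Put $\gamma=\tr(\Sigma J)/d\ge1$. The classical asymptotic covariances of the optimally weighted PE estimator and of the ML estimator are $R^{-1}/(Nd)$ and $R^{-1}/(Nd\gamma)$, see \cite{Ljung}. Thus $r$ is the PE benchmark for the risk, and $r/\gamma$ is the ML benchmark.

\begin{defn}
For $\kappa\ge1$, let $\mathcal L(d,\kappa)$ be the class of centred infinitely divisible laws on $\RR^d$ whose Gaussian component has covariance at least $I$, and which satisfy $\|Z\|_k\le k\sqrt{d\kappa}$ for all $k\ge2$.
\end{defn}

The problem is invariant under scaling. Hence $\kappa$ measures the size of the whole noise, in units of variance, relative to its Gaussian part.

\begin{defn}
An \emph{$M$-query estimator} chooses frequencies $u_1,\dots,u_M\in\RR^d$ one after another, receives the exact values $\psi(u_i)$, and outputs an estimate. Each choice is an arbitrary measurable function of the data, the earlier answers and a random seed. The estimator may depend on $d,\kappa,N$, but has no other access to $F$.
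\end{defn}

\begin{thm}\label{t:up}
For all $d,\kappa,N\ge1$ there is an $M$-query estimator with fixed frequencies and
\[
M\le\bigl(C\kappa\log^3(2d\kappa N)\bigr)^{d/2}
\]
such that $\Risk(\hat\theta,F)\le(1+1/N)\Risk^*(F)$ for every $F\in\mathcal L(d,\kappa)$.
\end{thm}

\begin{thm}\label{t:low}
For $\delta,\eta\in(0,1)$ there is $\kappa_0$, independent of $d$, with the following property. Let $\kappa\ge\kappa_0$, $d\ge1$,
\[
M\le\kappa^{(1-\delta)d/2},\qquad N\le\kappa^{\delta d/20},
\]
and let $\hat\theta$ be any $M$-query estimator.
\begin{enumerate}
\item[(a)] If $N\ge d^C\kappa^{\delta/40}$, then for some $F\in\mathcal L(d,\kappa)$,
\[
\Risk(\hat\theta,F)\ge c\,\delta\log\kappa\cdot\Risk^*(F).
\]
\item[(b)] If $N\ge(d\kappa)^C$, then for some $F\in\mathcal L(d,\kappa)$,
\[
\Risk(\hat\theta,F)\ge(1-\eta)r,\qquad\text{while}\qquad \Risk^*(F)\le\frac{Cr}{\eta\log\kappa}.
\]
\end{enumerate}
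In both parts, $\Risk^*(F)$ may be replaced by the risk of an estimator that uses only the number $\gamma$ and $2N$ evaluations of $\nabla f/f$.
\end{thm}

For large $\kappa$, the range of $N$ in (a) is non-empty for every $d$. If $d\le\kappa$ and $N$ is polynomial in $\kappa$, Theorem \ref{t:up} uses $\kappa^{(1+o(1))d/2}$ frequencies. So the exponent $d/2$ is sharp, and for SISO systems the threshold is $\sqrt\kappa$. The range in (b) is non-empty once $d\ge d_0(\delta)$. There we may keep $\kappa$ fixed and let $d$ grow. Polynomially many values of $\nabla f/f$ then achieve an accuracy that requires exponentially many values of the c.f.

We turn to noise with a closed-form c.f. Let $d=12n$, let $Q\in[n^{10},2n^{10}]$ be a prime, and let $B\in\{0,\dots,Q-1\}^{d\times n}$ have columns $B_j$. Define $F_B$ by
\begin{equation}\label{e:FB}
\psi_B(u)=-\frac{|u|^2}{2n^8}-n^9\sum_{j=1}^n\Bigl(1-\cos\frac{u\cdot B_j}{Q}\Bigr)-n^{12}\sum_{i=1}^d(1-\cos u_i).
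\end{equation}

\begin{cond}[Learning with errors]\label{c:lwe}
There are laws $\chi_n$ on $\ZZ\cap[-n,n]$ such that no family of polynomial-size circuits distinguishes $(B,Bz+z'\bmod Q)$ from $(B,w)$ with non-negligible advantage. Here $B$ and $w$ are uniform, the entries of $z,z'$ have law $\chi_n$, and all are independent.
\end{cond}

By \cite{Regev,ACPS}, this holds if polynomial-size quantum circuits cannot approximate the shortest independent vectors problem within polynomial factors in the worst case.

\begin{thm}\label{t:lwe}
Let $N=N(n)$ be polynomially bounded, with $N\ge n^C$. As $n\to\infty$, the following statements hold outside a set of matrices $B$ of proportion $o(1)$.
\begin{enumerate}
\item[(a)] We have $\Risk^*(F_B)=(1+o(1))rn^{-20}$. There are $d$ frequencies such that, once they are given, a polynomial-time ECF estimator has this risk. The same risk is attained in polynomial time given $\gamma$ and a subroutine for $\nabla f/f$.
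\item[(b)] A polynomial-time PE estimator has risk at most $(1+o(1))r$.
\item[(c)] Assume Condition \ref{c:lwe}. For each family of polynomial-size circuits that computes an estimate from $B$ and the digits of the data,
\[
\Risk(\hat\theta,F_B)\ge(1-o(1))r.
\]
The exceptional set may depend on the family.
\end{enumerate}
\end{thm}

\section{A three-stage method and a lower bound for the risk}

Our noise laws vary with $N$, so we need error bounds that are explicit in the noise. They will be stated in terms of a resolution $s\in(0,1]$ and a bound $P\ge2$.

\begin{cond}\label{c:noise}
The noise is symmetric. The numbers $d$, $\|Z\|_{100}$, $\log(1/s)$ and $1/\varphi(e_1/s)$ are at most $P$. For all real $v$, we have $-\psi(ve_1)\ge\min(1,v^2)/P$.
\end{cond}

\begin{cond}\label{c:g}
The function $g:\RR^d\to\RR^d$ is odd and of class $C^2$. It satisfies $|\nabla^jg(x)|\le Ps^{1-j}(1+|x|)^3$ for $j=0,1,2$, and $m:=\tr(\Sigma\,\E\nabla g(Z))\ge1/P$.
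\end{cond}

Write $\varepsilon_{t\theta}$ for the $d\times p$ derivative of $\varepsilon_t$, and $\Pi_D$ for the projection onto $D$. Put
\[
S(\theta)=\frac1{Nm}\sum_{t=1}^N\varepsilon_{t\theta}(\theta)^Tg(\varepsilon_t(\theta)),\qquad
T(\theta)=\Pi_D\bigl(\theta-R(\theta)^{-1}S(\theta)\bigr).
\]
The factor $\varepsilon_{t\theta}$ is the instrument used in \cite{GM}. The method is as follows.
\begin{enumerate}
\item Let $\theta_1$ maximize $W(\theta)=N^{-1}\sum_t\cos(e_1\cdot\varepsilon_t(\theta)/s)$ over an $s/N$-net of $D$ with at most $C(N/s)^p$ points.
\item Set $\theta_2=T(\theta_1)$.
\item Set $\hat\theta=T(\theta_2)$.
\end{enumerate}
The choice $g(x)=x$ gives a PE estimator. A finite sum of sines gives an ECF estimator, and a multiple of $\rho$ gives the scoring method for ML.

\begin{lem}\label{l:three}
Under Conditions \ref{c:noise} and \ref{c:g}, for $N\ge P^C$,
\[
\Risk(\hat\theta,F)^{1/2}\le\frac{\bigl(rd\,\E[g(Z)^T\Sigma g(Z)]\bigr)^{1/2}}{m}+P^CsN^{-3/10}.
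\]
\end{lem}

\begin{proof}
We begin with the first stage. By independence,
\[
\bar W(\theta):=\E W(\theta)=\frac{\varphi(e_1/s)}N\sum_{t=1}^N\exp\sum_{j=1}^{t-1}\psi(\alpha_j(\theta)e_1/s).
\]
Since $0\le-\psi(ve_1)\le P^2v^2$, Condition \ref{c:noise} and (\ref{e:id}) give
\begin{equation}\label{e:W}
cP^{-2}\min\bigl(1,|\theta-\theta^*|^2/s^2\bigr)\le\bar W(\theta^*)-\bar W(\theta)\le CP^2|\theta-\theta^*|^2/s^2.
\end{equation}
Truncate the series for $\varepsilon_t$ at lag $k_0=\lceil C\log(N/s)\rceil$. This changes $W$, uniformly in $\theta$, by a quantity of expectation at most $CPe^{-ck_0}/s\le(s/N)^{40}$. The truncated summands are bounded and $k_0$-dependent. By Hoeffding's inequality \cite{Hoeffding}, their average deviates from its mean by more than $N^{-2/5}/2$ with probability at most $2\exp(-cN^{1/5}/k_0)$.

Now $\log(N/s)\le P+\log N$ and $N\ge P^C$. A union bound and Markov's inequality therefore show that $|W-\bar W|\le N^{-2/5}$ on the whole net, except with probability $C(s/N)^{39}$. Together with (\ref{e:W}), this yields
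\begin{equation}\label{e:start}
\|\theta_1-\theta^*\|_{32}\le CPsN^{-1/5}.
\end{equation}

For the other two stages we use the estimates
\begin{gather*}
\|S(\theta^*)\|_{16}\le P^CsN^{-1/2},\qquad \|\nabla S(\theta^*)-R(\theta^*)\|_{16}\le P^CN^{-1/2},\\
\bigl\|\sup_D|\nabla^2S|\bigr\|_{16}\le P^C/s.
\end{gather*}
The derivatives of $\varepsilon_t$ depend only on the past, so the first estimate is Burkholder's inequality. For the second, put $A_g=\E\nabla g(Z)$. Apart from martingale differences, the $t$-th summand of $Nm\nabla S(\theta^*)$ is
\[
\sum_{i,j<t}\nabla\alpha_i\nabla\alpha_j^T\;Z_{t-i}^TA_gZ_{t-j}.
\]
Its mean is $m(R(\theta^*)+O(e^{-ct}))$. For each pair $(i,j)$, the centred products are martingale differences in $t$. We apply Burkholder's inequality and sum over $i,j$. For the third estimate, each summand of $Nm\nabla^2S$ is bounded by $P^Cs^{-1}(1+\sum_{j=0}^{t-1}e^{-cj}|Z_{t-j}|)^6$.

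For any random $\theta\in D$, Taylor's formula and the Lipschitz continuity of $R^{-1}$ now give
\[
|T(\theta)-\theta^*|\le|R(\theta^*)^{-1}S(\theta^*)|+\Delta,
\]
where, for $k=2$ and $k=8$,
\[
\|\Delta\|_k\le P^C\bigl(N^{-1/2}\|\theta-\theta^*\|_{2k}+s^{-1}\|\theta-\theta^*\|_{4k}^2\bigr).
\]
By (\ref{e:start}), we get $\|\theta_2-\theta^*\|_8\le P^CsN^{-2/5}$. In the last stage, then, $\|\Delta\|_2\le P^CsN^{-4/5}$. Finally, the covariance of $S(\theta^*)$ is at most $\E[g^T\Sigma g]\,R(\theta^*)/(Nm^2)$, which gives the main term.
\end{proof}

\begin{lem}\label{l:ml}
Let $Z=Z'+\sigma G$, with independent summands, satisfy Condition \ref{c:noise}. Suppose that $\sigma\le s\le P\sigma$, that $\sigma^2\gamma\ge1/P$, and that
\[
\Lambda(x):=-\log\bigl((2\pi\sigma^2)^{d/2}f(x)\bigr)\le P(1+|x|)^2.
\]
Then, for $N\ge P^C$, the choice $g=\sigma^2\rho$ has risk at most $(1+P^CN^{-3/10})r/\gamma$.
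\end{lem}

\begin{proof}
Differentiating the Gaussian convolution gives
\begin{equation}\label{e:tw}
\sigma\rho(x)=\E[G\mid Z=x],\qquad \sigma^2\nabla\rho(x)=I-\operatorname{Cov}(G\mid Z=x).
\end{equation}
Likewise, $\sigma^3\nabla^2\rho$ is the conditional third central moment of $G$. By Bayes' formula, $\E[e^{|G|^2/2}\mid Z=x]=e^{\Lambda(x)}$. Hence $\E[|G|^3\mid Z=x]\le C(1+\Lambda(x))^{3/2}$.

Thus Condition \ref{c:g} holds with a power of $P$ in place of $P$. We have $m=\sigma^2d\gamma$ and $\E[g^T\Sigma g]=\sigma^4d\gamma$. Since $J\le\sigma^{-2}I$, we also have $s\sqrt\gamma\le P^2$. The claim follows from Lemma \ref{l:three}.
\end{proof}

Both of our lower bounds compare the true noise with a reference noise $Z^\circ$ of smaller Fisher information $J^\circ$. For this comparison we need a bounded loss.

\begin{lem}\label{l:vt}
Let $\eta\in(0,1)$. There is a constant $A$ such that, whenever $Nd\Gamma$ is large enough, there is a prior on a ball $D'\subset D$ of radius $(A/(Nd\Gamma))^{1/2}$ with the following property. Let $Z^\circ$ be any centred noise with a non-degenerate Gaussian convolution factor and $\|J^\circ\|\,\E|Z^\circ|^2\le d\Gamma$. Then, for every randomized estimator, the loss
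\[
\ell=Nd\Gamma\,|\Pi_{D'}\hat\theta-\theta^*|^2\in[0,4A]
\]
has expectation at least $(1-\eta)r$ when $\theta^*$ is drawn from the prior.
\end{lem}

\begin{proof}
The likelihood is $\prod_tf^\circ(\varepsilon_t(\theta))$. Its score is a martingale, and its information matrix satisfies
\begin{equation}\label{e:info}
I_N(\theta)\le N\tr(\Sigma^\circ J^\circ)R(\theta)\le Nd\Gamma R(\theta).
\end{equation}
Centre $D'$ at an interior point of $D$ where $\tr R^{-1}>(1-\eta/2)r$. Rescale a fixed smooth prior with finite information to $D'$. The information of the rescaled prior is at most $(C/A)Nd\Gamma\, I$. Let $\bar R$ be the prior mean of $R$. The van Trees inequality gives $\E\ell\ge\tr(\bar R+(C/A)I)^{-1}$. Take first $A$ large, and then $Nd\Gamma$ large.
\end{proof}

Under any noise law $F$ we have $\Risk(\hat\theta,F)\ge\E\ell/\Gamma$, because projection onto $D'$ does not increase the error.

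\section{Efficiency above the threshold}

To prove Theorem \ref{t:up} we sample the c.f.\ on the dual of a good packing lattice. Let $k\ge\max(2,\log\kappa)$, and let $\mathcal B$ be the centred ball of radius $a=ek\sqrt{d\kappa}$. Then
\[
\PP(Z\notin\mathcal B)\le e^{-k},\qquad \operatorname{vol}\mathcal B\le(C\kappa k^2)^{d/2}.
\]
By the Minkowski--Hlawka theorem \cite{Cassels}, there is a lattice $\mathbb L$ of covolume $v\le2^d\operatorname{vol}\mathcal B$ whose translates of $\mathcal B$ do not overlap. Let $\mathbb L^*=\{u:u\cdot x\in2\pi\ZZ\text{ for all }x\in\mathbb L\}$.

Nonzero points of $\mathbb L$ have norm at least $2a$, and at most $(2j+3)^d$ points have norm below $2a(j+1)$. For $t\ge1$, Poisson summation therefore gives
\begin{equation}\label{e:theta}
\sum_{u\in\mathbb L^*}e^{-|u|^2/(2t)}=v\Bigl(\frac t{2\pi}\Bigr)^{d/2}\sum_{x\in\mathbb L}e^{-t|x|^2/2}\le2v\Bigl(\frac t{2\pi}\Bigr)^{d/2}.
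\end{equation}
We query the set $\mathcal U=\{u\in\mathbb L^*:|u|^2\le C_1dk\}$. Taking $t=C_1k$ in (\ref{e:theta}) shows that $|\mathcal U|\le(C\kappa k^3)^{d/2}$. Define
\[
\hat f(x)=\mathbf 1_{\mathcal B}(x)\,v^{-1}\sum_{u\in\mathcal U}\varphi(u)e^{-iu\cdot x}.
\]
The full series over $\mathbb L^*$ is the periodization of $f$, whose distance from $f$ in $L^1(\mathcal B)$ is at most $e^{-k}$. Since $|\varphi(u)|\le e^{-|u|^2/2}$, the case $t=2$ of (\ref{e:theta}) bounds the omitted terms uniformly by $2e^{-C_1dk/4}$. For a large constant $C_1$ we obtain $\int|\hat f-f|\le3e^{-k}$.

Choose a sequence $F_1,F_2,\dots$ in $\mathcal L(d,\kappa)$ whose densities $f_i$ are $L^1$-dense in the class. For each $i$, choose a $D$-valued estimator with risk at most $\Risk^*(F_i)+e^{-k}$ under $F_i$. We use the estimator belonging to the first $i$ with $\int|f_i-\hat f|<4e^{-k}$.

The laws of the data under $F$ and $F_i$ differ by at most $7Ne^{-k}$ in total variation. Hence the risk of any $D$-valued estimator differs between them by at most $CN^2de^{-k}$. It follows that
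\[
\Risk(\hat\theta,F)\le\Risk^*(F)+CN^2de^{-k}.
\]
On the other hand, (\ref{e:info}) holds for $F$ with $\Gamma=4\kappa$. The van Trees inequality with a fixed prior then gives $\Risk^*(F)\ge c/\kappa$. The choice $k=C\log(2d\kappa N)$ completes the proof. \qed

\section{Loss of efficiency below the threshold}

In this section we prove Theorem \ref{t:low}. The L\'evy density will have many narrow peaks at random positions. An increment consisting of a single jump from a peak is very informative, provided that the peak is known. A weak random ripple in the L\'evy density will conceal from the queries those peaks that the data visit.

\subsection{Construction of the noise}

All $o(1)$ terms refer to $\kappa\to\infty$ and are uniform in $d,N,M$ and the estimator. We may assume $M\ge1$. Let $\lambda$ be a fixed positive multiple of $\log\kappa$ plus a constant, chosen later so that $\lambda\le2\log\kappa$ and $e^\lambda\le N$. With large absolute constants $C_2,C_3$, put
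\[
b=\Bigl\lfloor\sqrt{\kappa/(C_2\lambda)}\Bigr\rfloor,\quad \sigma=1/b,\quad L=\lfloor e^{-\lambda}(b/C_3)^d\rfloor,\quad \tau=\kappa^{-\delta d/10}.
\]
Divide $[0,1]\times[-1,1]^{d-1}$ into cubic cells of side $\sigma$, and let $\X$ be the set of their centres. Then
\begin{equation}\label{e:sizes}
c\kappa\le\lambda b^2\le\kappa,\qquad |\X|=\kappa^{(1/2+o(1))d},\qquad L\ge\kappa^{(1/2-\delta/20-o(1))d}.
\end{equation}
Let $U_x$ be the uniform law on the union of the cells centred at $x$ and $-x$. The average $U$ of these laws is uniform on $[-1,1]^d$.

Choose peaks $x_1,\dots,x_L$ uniformly from $\X$, and standard Gaussian variables $\xi_x$, $x\in\X$, all independently. Define
\[
w_x=\frac{\#\{i:x_i=x\}}L+\frac{1+\tau\xi_x}{|\X|},\qquad
\nu=\mathcal N(0,I)+\frac\lambda2\sum_{x\in\X}w_xU_x.
\]
The event $\Xi=\{\max_x|\tau\xi_x|\le1/\lambda\}$ has probability $1-o(1)$. On $\Xi$, the measure $\nu$ dominates $(\lambda/4)U$ and has mass at most $\lambda+2$. Let $Z$ be $\sigma G$ plus an independent compound Poisson vector with L\'evy measure $\nu$. Its jumps are of three types: Gaussian jumps, peak jumps and background jumps. The last two correspond to the two terms of $w_x$.

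Given that there are $K$ non-Gaussian jumps, their sum has $L^k$ norm at most $C\sqrt{kdK}$, by the Khintchine--Kahane inequality. Also $\|K\|_k\le C(\lambda+k)$. The rest of $Z$ has the law of $(\sigma^2+K')^{1/2}G$, with $K'$ Poisson of mean one. Thus $\|Z\|_k\le Ck\sqrt{d\lambda}$. For large $C_2$, the law of $Z/\sigma$ therefore belongs to $\mathcal L(d,\kappa)$. By scale invariance we may work with $Z$.

The reference noise $Z^\circ$ is defined in the same way, with L\'evy measure $\mathcal N(0,I)+\lambda U$.

\subsection{What the characteristic function reveals}

The next lemma is a discrete multivariate form of the translation argument of Borwein and Erd\'elyi \cite{BE}. For $x\in\X$, let $k_j(x)$ be one plus the number of grid steps from $x$ to the nearer end of $\X$ in direction $j$.

\begin{lem}\label{l:lev}
Let $V$ be a finite-dimensional translation invariant space of real functions on $\RR^d$. Let $\Pi_V$ be the orthogonal projection of $\RR^{\X}$ onto the restrictions of these functions. Then
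\[
|\Pi_V\mathbf 1_x|^2\le\frac{\dim V}{\prod_jk_j(x)}.
\]
\end{lem}

\begin{proof}
Let $\mathcal Y=\sigma\prod_j\{0,\dots,k_j(x)-1\}$, so that $x+\mathcal Y-\mathcal Y\subset\X$. The projection of $\RR^{\mathcal Y}$ onto $V|_{\mathcal Y}$ has trace at most $\dim V$. Its diagonal entry at some $z\in\mathcal Y$ is therefore at most $\dim V/|\mathcal Y|$. This means that
\[
h(z)^2\le\frac{\dim V}{|\mathcal Y|}\sum_{y\in\mathcal Y}h(y)^2\qquad(h\in V).
\]
Apply this to $h(\cdot+x-z)$. We get $h(x)^2\le(\dim V/|\mathcal Y|)\sum_{y\in\X}h(y)^2$ for all $h\in V$, which is the claim.
\end{proof}

For uniform $x$, the variables $k_j(x)$ are independent. If $\X$ has $n_j$ points in direction $j$, then $\E k_j^{-1/2}\le4n_j^{-1/2}$. Consequently,
\begin{equation}\label{e:lev}
\E\sup_{\dim V\le2M+1}|\Pi_V\mathbf 1_x|\le4^d\sqrt{(2M+1)/|\X|}.
\end{equation}

Let $\chi$ be the c.f.\ of the uniform law on a cell centred at zero. The answer to a query $u$ is a known number plus
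\begin{equation}\label{e:ans}
\frac\lambda2\sum_xw_x\bigl(\chi(u)\cos(u\cdot x)-1\bigr).
\end{equation}
So $M$ queries measure $w$ along vectors in the span of $1$, $\cos(u_i\cdot x)$ and $\sin(u_i\cdot x)$. This span is translation invariant and has dimension at most $2M+1$.

We compare two experiments. In both, $\theta^*$ has a given prior, $w$ is random as above, and queries are answered by (\ref{e:ans}). In the \emph{true experiment} the system is driven by $Z$; outside $\Xi$ we generate the data with $\tau=0$. In the \emph{reference experiment} it is driven by $Z^\circ$, independently of $w$. Hiding a sparse vector from adaptive measurements by Gaussian noise is a familiar device in sparse recovery, see \cite{PW}.

\begin{lem}\label{l:tv}
The laws of $(\theta^*,\hat\theta)$ in the two experiments have total variation distance at most
\[
N\lambda\tau+\frac{(N\lambda)^2}L+\frac{N\lambda\,4^d\sqrt{|\X|M}}{\tau L}=o(1).
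\]
\end{lem}

\begin{proof}
First generate the data of the true experiment with $\tau=0$, and leave the answers unchanged. The Poisson processes of jumps can be coupled with failure probability at most $N\lambda\tau$. The data are now independent of $\xi$.

The total number $K$ of peak jumps is Poisson with mean $N\lambda/2$. Their indices $i_1,\dots,i_K$ are uniform on $\{1,\dots,L\}$. They are distinct except with probability $(N\lambda)^2/L$. When they are distinct, we couple the experiments as follows. In both, the peak jumps use the same fresh uniform centres $x'_1,\dots,x'_K$. In the true experiment, we also replace $x_{i_k}$ by $x'_k$ in the definition of $w$. The data then coincide, and the two weight vectors differ by
\[
\Delta=\frac1L\sum_{k=1}^K\bigl(\mathbf 1_{x'_k}-\mathbf 1_{x_{i_k}}\bigr).
\]

Condition on everything except $\xi$. The estimator becomes a deterministic rule that measures a Gaussian vector of covariance $(\tau/|\X|)^2I$ along successively chosen vectors. Orthonormalize these vectors, and discard any that lie in the span of their predecessors. Given the earlier answers, the coordinate along the next unit vector $a$ is Gaussian with variance $(\tau/|\X|)^2$. Its means in the two experiments differ by $a\cdot\Delta$. By the chain rule for relative entropy and Pinsker's inequality, the conditional total variation distance is at most
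\[
\frac{|\X|}{2\tau}\sup_{\dim V\le2M+1}|\Pi_V\Delta|.
\]
The triangle inequality and (\ref{e:lev}) bound its expectation by the third term of the claim.

By (\ref{e:sizes}) and the assumptions on $M$ and $N$, the first and third terms are at most $\kappa^{-(\delta/20-o(1))d}$. The second is at most $\kappa^{-d/4}$.
\end{proof}

\subsection{The two Fisher informations}

\begin{lem}\label{l:ref}
We have $\|J^\circ\|\,\E|Z^\circ|^2/d\le1+o(1)+\kappa e^{-\lambda}$.
\end{lem}

\begin{proof}
Condition on the number $k$ of uniform jumps, and omit the Gaussian jumps. The coordinates are then i.i.d., with Fisher information $j_k$, say. By the facts in the Appendix, $j_0=b^2$ and $j_1,j_2\le Cb$. For $k\ge3$ we have $j_k\le(3+\epsilon_k)/k$, with a fixed sequence $\epsilon_k\to0$. Convexity of the Fisher information gives
\[
\|J^\circ\|\le e^{-\lambda}(b^2+C\lambda^2b)+(3+o(1))/\lambda.
\]
Multiply by $\E|Z^\circ|^2/d=\lambda/3+1+\sigma^2$ and use (\ref{e:sizes}).
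\end{proof}

\begin{lem}\label{l:gain}
With probability $1-o(1)$, the event $\Xi$ holds and $\gamma\ge c\lambda\kappa e^{-\lambda}$.
\end{lem}

\begin{proof}
Fix $\xi$ satisfying $\Xi$. Let $E$ be the event that $Z$ contains exactly one jump, and that this is a peak jump. Then $\PP(E)\ge c\lambda e^{-\lambda}$. On $E$ we have $Z=z+\sigma(G+V)$, where $z$ is one of the points $\pm x_i$, and $V$ is uniform on $[-1/2,1/2]^d$. For a large absolute constant $a$, the vector
\[
h_0=(G+V)\,\mathbf 1\{|G+V|\le a\sqrt d\}
\]
satisfies $\E[G\cdot h_0]\ge d-Cd/a\ge d/2$.

If $x$ is within $a\sigma\sqrt d$ of the set $\{\pm x_i\}$, put $h(x)=(x-x_*)/\sigma$, where $x_*$ is a nearest point of this set. Otherwise put $h(x)=0$. Let $E'$ be the event that $Z$ is within $a\sigma\sqrt d$ of one of the $2L$ points $\pm x_i$, where on $E$ we do not count the point $z$ that produced the jump. Then
\[
|h(Z)-\mathbf 1_Eh_0|\le2a\sqrt d\;\mathbf 1_{E'}.
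\]

We estimate the probability of $E'$ given $G$, averaging also over the peaks. Two peak jumps have the same index with probability at most $\lambda^2/L$. Otherwise, consider one of the points $\pm x_i$. There are three cases.
\begin{itemize}
\item The index $i$ is not used. Then $x_i$ is uniform and independent of $Z$.
\item The index $i$ is used, and there is another jump. That jump is independent of $x_i$ and of the remaining summands, and has density at most $3\cdot2^{-d}$.
\item The index $i$ produces the only jump. Then the relevant event is $|2z+\sigma(G+V)|\le a\sigma\sqrt d$, with $z$ uniform on $\X\cup(-\X)$.
\end{itemize}
A ball of radius $O(\sigma\sqrt d)$, together with all cells that it meets, has volume at most $(C\sigma)^d$. For large $C_3$, each of the three cases thus has conditional probability at most $(C_3\sigma)^d$. The total is at most
\[
\lambda^2/L+2L(C_3\sigma)^d\le3e^{-\lambda}.
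\]

For fixed peaks, put $\beta=\E[(1+|G|/\sqrt d)\mathbf 1_{E'}]$. Its average over the peaks is at most $6e^{-\lambda}$. Hence $\beta\le\sqrt\lambda\,e^{-\lambda}=o(\PP(E))$ with probability $1-o(1)$. In that case, (\ref{e:tw}) and the Cauchy--Schwarz inequality give
\[
\sigma^2\tr J\ge\frac{(\E[G\cdot h(Z)])^2}{\E|h(Z)|^2}
\ge\frac{(\PP(E)d/2-2ad\beta)^2}{a^2d(\PP(E)+\beta)}\ge cd\lambda e^{-\lambda}.
\]
Since $\Sigma\ge(\lambda/12)I$ and $\lambda b^2\ge c\kappa$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:low}}

Call $\nu$ good if it satisfies Lemma \ref{l:gain}. For good $\nu$ we check the assumptions of Lemma \ref{l:ml}, with $s=\sigma$ and $P=(de^\lambda)^C$. The Gaussian jumps give $-\psi(ve_1)\ge1-e^{-v^2/2}$. The bound on the mass of $\nu$ gives $\varphi(e_1/\sigma)\ge e^{-2\lambda-5}$. Retaining in $f$ only the event of a single jump, of Gaussian type, gives
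\[
\Lambda(x)\le\lambda+2+d\log(2/\sigma)+|x|^2/2.
\]
The remaining assumptions follow from the moment bound, from Lemma \ref{l:gain}, and from $\log\kappa\le e^\lambda$. So there is a constant $C_4\ge1$ such that, for $N\ge(de^\lambda)^{C_4}$, the scoring method has risk at most
\begin{equation}\label{e:known}
2r/\gamma\le\frac{Cr}{\lambda\kappa e^{-\lambda}}.
\end{equation}
It uses only $\gamma$ and $2N$ values of $\rho$.

Now put $\Gamma=1+\eta/4+\kappa e^{-\lambda}$. Take the prior and the loss of Lemma \ref{l:vt}, with $\eta/4$ in place of $\eta$. In the reference experiment, $w$ is merely an additional random seed. By Lemma \ref{l:ref}, we therefore have $\E\ell\ge(1-\eta/4)r$ in that experiment. The loss is bounded, so Lemma \ref{l:tv} transfers this bound to the true experiment, up to $o(1)$. Since $\nu$ is good with probability $1-o(1)$, some good $\nu$ satisfies
\begin{equation}\label{e:unknown}
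\Risk(\hat\theta,F)\ge\frac{(1-\eta/2)r}{1+\eta/4+\kappa e^{-\lambda}}.
\end{equation}

For (a), take $\lambda=\delta\log\kappa/(40C_4)$. The denominator in (\ref{e:unknown}) is at most $3\kappa e^{-\lambda}$, so the ratio of (\ref{e:unknown}) to (\ref{e:known}) is at least $c\lambda$. For (b), take $\lambda=\log(4\kappa/\eta)$. Then (\ref{e:unknown}) is at least $(1-\eta)r$, and (\ref{e:known}) is at most $Cr/(\eta\log\kappa)$. In both cases the assumed lower bound on $N$ ensures $N\ge(de^\lambda)^{C_4}$. \qed

\section{Noise with a closed-form characteristic function}

We now prove Theorem \ref{t:lwe}. Put $\sigma=n^{-4}$. By (\ref{e:FB}), uniformly in $B$,
\[
\Sigma=(n^{12}+\sigma^2)I+n^9Q^{-2}BB^T=n^{12}(I+O(1/n)).
\]

\subsection{Efficient frequencies}

The frequencies will be short vectors of the modular lattice studied by Ajtai \cite{Ajtai}. Cosines at dual lattice vectors were used to test proximity to a lattice by Aharonov and Regev \cite{AR}.

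For each $i\le d$, consider the $n^{d-1}$ vectors $v$ whose $i$-th entry is $n^3$ and whose other entries lie in $\{0,\dots,n-1\}$. Any two of them are linearly independent modulo $Q$. For uniform $B$, the residues $B^Tv\bmod Q$ are thus uniform and pairwise independent. By Chebyshev's inequality, the probability that none of them is zero is at most $Q^n/n^{d-1}\le n(2/n^2)^n$.

For all but a proportion $o(1)$ of the matrices $B$, we may therefore choose, for every $i$, such a vector $v_i$ with $B^Tv_i\equiv0\pmod Q$. Put
\[
u_i=2\pi v_i,\qquad g(x)=(2\pi n^3)^{-2}\sum_{i=1}^du_i\sin(u_i\cdot x).
\]
The matrix with rows $u_i^T$ is $2\pi n^3(I+O(1/n))$. The scalar product of $u_i$ with any jump lies in $2\pi\ZZ$. Hence $g(Z)=g(\sigma G)$ and $\varphi(u_i)=1-O(n^{-2})$. Using $|\sin x|\le|x|$, we obtain
\[
m=(1+o(1))dn^{12},\qquad \E[g^T\Sigma g]\le(1+o(1))dn^{12}\sigma^2.
\]
After the noise is divided by $n^6$, Conditions \ref{c:noise} and \ref{c:g} hold with $s=1$ and $P=n^C$. Lemma \ref{l:three} gives risk at most $(1+o(1))rn^{-20}$. The matching lower bound for $\Risk^*(F_B)$ follows from Lemma \ref{l:vt}, since $J\le\sigma^{-2}I$.

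Integration by parts and the Cauchy--Schwarz inequality give $m^2\le\E[g^T\Sigma g]\,d\gamma$. It follows that $\gamma=(1+o(1))n^{20}$. Jensen's inequality gives $\Lambda(x)\le(|x|^2+\tr\Sigma)/(2\sigma^2)$, so Lemma \ref{l:ml} also applies after the same rescaling. This proves the risk bounds in (a). For (b), take $g(x)=x$ in Lemma \ref{l:three}.

Since $s=1$ and $p$ is fixed, all three estimators use polynomially many operations. Polynomially many digits suffice, because the first stage needs only an approximate maximizer, and the other two are Lipschitz with constants polynomial in $n$ and the size of the data.

\subsection{A reference noise}

Let $z,z'$ be as in Condition \ref{c:lwe}. Write $Bz+z'=w+Qk$, with $w\in\{0,\dots,Q-1\}^d$ and $k\in\ZZ^d$. Let $V$ be uniform on $[0,1)^d$. Then
\[
\frac{w+V}Q=\mathbf A\zeta,\qquad \mathbf A=[\,B/Q,\ I,\ I\,],\qquad \zeta=\Bigl(z,\,-k,\,\frac{z'+V}Q\Bigr).
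\]
The coordinates of $\zeta$ satisfy $|\zeta_i|\le\omega_i$. Here $\omega_i=n^2$ for the first $13n$ coordinates, which are integers, and $\omega_i=2n/Q$ for the last $d$.

By infinite divisibility, we can split $Z$ into $n^2$ \emph{rounds} and a remainder:
\[
Z=\sum_{j=1}^{n^2}\mathbf AX^{(j)}+Z'.
\]
All summands are independent, and each $X^{(j)}$ has independent coordinates. Its first $13n$ coordinates are symmetric Skellam variables, that is, differences of i.i.d.\ Poisson variables, with variance $n^7$. Its last $d$ coordinates are $\mathcal N(0,\sigma^2/(2n^2))$. The coordinates of $Z'$ are independent. Each is a symmetric Skellam variable of variance $n^{12}-n^9$ plus an independent $\mathcal N(0,\sigma^2/2)$ variable.

Let $f_i$ be the mass function or density of the $i$-th coordinate of $X=X^{(j)}$. It is even and non-increasing in $|x|$. In the Skellam case, $f_i(0)\le n^{-7/2}$. In each round, draw an independent $\zeta$, and \emph{accept} with probability
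\[
\prod_i\frac{f_i(|X_i-\zeta_i|+\omega_i)}{f_i(X_i)}\le1.
\]
This is a form of the rejection sampling used in lattice cryptography \cite{Lyu}. Given $\zeta$, the accepted values of $Y=X-\zeta$ have the sub-probability density $\prod_if_i(|y_i|+\omega_i)$, which does not depend on $\zeta$. Consequently, given acceptance, $\zeta$ keeps its original law and is independent of $Y$. For large $n$, the acceptance probability is at least
\[
1-\sum_i2\omega_if_i(0)=1-O(n^{-1/2})\ge1/2.
\]

In every accepted round, replace $\mathbf AX=\mathbf AY+\mathbf A\zeta$ by $\mathbf AY+U'$, with a fresh $U'$ uniform on $[0,1)^d$. Multiply the resulting sum by an independent random sign, and call the result $Z^\circ$. Such a sign does not change the law of $Z$. The vector $Z^\circ$ is centred and has the convolution factor $\mathcal N(0,\sigma^2I/2)$.

\begin{lem}\label{l:lweref}
Uniformly in $B$, we have $\|J^\circ\|\,\E|Z^\circ|^2/d\le1+o(1)$.
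\end{lem}

\begin{proof}
Both $\mathbf A\zeta$ and $U'$ lie in $[0,1)^d$, so the replacements move $Z$ by at most $n^2\sqrt d$. Hence $\E|Z^\circ|^2\le(1+o(1))dn^{12}$.

Condition on the sign and on the set of accepted rounds. Fewer than six rounds are accepted with probability at most $e^{-cn^2}$. In that case the information is at most $2\sigma^{-2}I$. Otherwise, the noise has an independent summand with i.i.d.\ coordinates, each a Skellam variable of variance $n^{12}-n^9$ plus six uniform variables. Up to a constant, such a coordinate is the difference of two independent variables as in Lemma \ref{l:poi}, with $\mu=(n^{12}-n^9)/2$. By Stam's inequality, its information is at most $(1+o(1))n^{-12}$. Convexity completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:lwe}(c)}

Fix $\eta\in(0,1/3)$, and apply Lemma \ref{l:vt} with $\Gamma=1+\eta$. For large $n$ and every $B$, the reference noise gives $\E[\ell\mid B]\ge(1-\eta)r$. Suppose that, for infinitely many $n$, the true noise gives $\E[\ell\mid B]\le(1-3\eta)r$ for a proportion at least $\eta$ of the matrices $B$.

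Given $B$ and $nN$ noise vectors, run $n$ independent identification experiments, with $\theta^*$ drawn from the prior. Declare the noise to be true if the average loss is below $(1-2\eta)r$. The loss is bounded, so Chebyshev's inequality shows that this test has advantage at least $\eta-o(1)$.

The test involves $n^3N$ rounds. Change them from the true version to the reference version one at a time. Two consecutive experiments in this chain are distinguished with advantage at least $\eta/(2n^3N)$.

Now let $(B,w)$ be a challenge for Condition \ref{c:lwe}. Simulate all rounds from $B$, except the one in which these two experiments differ. In that round, draw $X$ and $\zeta$ and perform the acceptance test as usual. On rejection output $\mathbf AX$. On acceptance output
\[
\mathbf A(X-\zeta)+(w+V')/Q,
\]
with a fresh $V'$ uniform on $[0,1)^d$. If $w$ has the form $Bz+z'\bmod Q$, the last term is an independent copy of $\mathbf A\zeta$, and the round has the true law. If $w$ is uniform, the last term is uniform on $[0,1)^d$, and the round has the reference law.

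The simulation needs only standard random variates, the numerical values of the $f_i$, and a linear filter. Polynomially many digits reproduce the digits read by the estimator up to an exponentially small error in total variation, because the data have a Gaussian component. We have thus obtained polynomial-size circuits that contradict Condition \ref{c:lwe}.

Therefore, for large $n$, we have $\Risk(\hat\theta,F_B)\ge(1-3\eta)r/(1+\eta)$ outside a proportion $\eta$ of the matrices $B$. Since $\eta$ is arbitrary, the theorem follows. \qed

\section{Discussion}

For the class $\mathcal L(d,\kappa)$, the answer to the question of \cite{GM} depends on the number of channels. For fixed $d$, polynomially many values of the c.f.\ replace the density. As $d$ grows, exponentially many may be needed to obtain any appreciable improvement over the PE method.

Theorem \ref{t:lwe} also bears on the long-standing problem of choosing the frequencies of an ECF estimator. Under Condition \ref{c:lwe}, no polynomial-time rule finds the frequencies of Section 6.1, even if it may inspect the data. Some complexity assumption is needed here, since finding them is an NP search problem.

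Our results have the following limits. Theorem \ref{t:up} counts evaluations and gives no bound on computing time. It requires a Gaussian component, so it does not cover pure variance gamma or CGMY noise. The lower bounds concern constructed laws, and say nothing about a particular parametric family. The range of $N$ in Theorem \ref{t:low} has not been optimized, and we do not know whether $\log\kappa$ is the largest possible loss just below the threshold.

\appendix
\section{Facts on Fisher information}

We use the following standard results.
\begin{enumerate}
\item The Fisher information matrix is convex in the law. It does not increase when an independent summand is added.
\item For independent real $X,Y$, Stam's inequality \cite{Stam} implies $J(X+Y)\le(J(X)+J(Y))/4$.
\item Let $X_i$ be i.i.d.\ with finite positive variance $v$. If some partial sum has finite Fisher information, then $kv\,J(X_1+\dots+X_k)\to1$, see \cite{JB}. This applies to uniform variables, since a sum of three of them has finite information.
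\item The van Trees inequality \cite{GL} states that, in a smooth model with information $I_N$, the Bayes error matrix of any estimator is at least $(\int I_N\,d\pi+I_\pi)^{-1}$. Here $\pi$ is a smooth, compactly supported prior with finite information $I_\pi$.
\end{enumerate}

We also used that, for $\sigma\le1$, a uniform variable on $[-1,1]$ plus an independent $\mathcal N(0,\sigma^2)$ variable has information at most $C/\sigma$. To see this, let $\Phi$ be the standard normal distribution function, let $x\ge0$, and put $y=(1-x)/\sigma$. The density satisfies $f(x)\ge c\Phi(y)$ and $|f'(x)|\le\Phi'(y)/(2\sigma)$, and the integral $\int\Phi'^2/\Phi$ is finite.

\begin{lem}\label{l:poi}
Let $K$ be Poisson with mean $\mu$, and let $V_1,V_2,V_3$ be uniform on $[0,1]$, all independent. Then $\mu J(K+V_1+V_2+V_3)\to1$ as $\mu\to\infty$.
\end{lem}

\begin{proof}
Let $p_i=\PP(K=i)$. The interval $[0,1]$ contributes $2p_0$ to the information. At $x=i+1+t$, with $i\ge0$ and $t\in[0,1]$, the density satisfies
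\begin{align*}
\frac{f(x)}{p_i}&=\frac\mu{i+1}\,\frac{t^2}2+\Bigl(\frac12+t-t^2\Bigr)+\frac i\mu\,\frac{(1-t)^2}2,\\
\frac{f'(x)}{p_i}&=t\,\frac{\mu-i-1}{i+1}+(1-t)\,\frac{\mu-i}\mu.
\end{align*}
The rest of the information is the expectation of $(f'/p_i)^2/(f/p_i)$, with $i=K$ and $t$ uniform. The denominator is at least $1/2$, and it tends to $1$ in probability. The variable $\sqrt\mu\,f'/p_K$ converges in law to $\mathcal N(0,1)$. It is bounded in $L^4$, because $\E(K-\mu)^8\le C\mu^4$ and $\E(K+1)^{-8}\le C\mu^{-8}$. The claim follows by uniform integrability.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR} {\sc Aharonov D., Regev O. (2005).} {\em Lattice problems in NP $\cap$ coNP.} Journal of the ACM, 52.
\bibitem{Ajtai} {\sc Ajtai M. (1996).} {\em Generating hard instances of lattice problems.} Proceedings of STOC.
\bibitem{ACPS} {\sc Applebaum B., Cash D., Peikert C., Sahai A. (2009).} {\em Fast cryptographic primitives and circular-secure encryption based on hard learning problems.} Proceedings of CRYPTO.
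\bibitem{BE} {\sc Borwein P., Erd\'elyi T. (2006).} {\em Nikolskii-type inequalities for shift invariant function spaces.} Proceedings of the AMS, 134.
\bibitem{BRST} {\sc Bruna J., Regev O., Song M.J., Tang Y. (2021).} {\em Continuous LWE.} Proceedings of STOC.
\bibitem{CCFG} {\sc Carrasco M., Chernov M., Florens J.-P., Ghysels E. (2007).} {\em Efficient estimation of general dynamic models with a continuum of moment conditions.} Journal of Econometrics, 140.
\bibitem{CF} {\sc Carrasco M., Florens J.-P. (2000).} {\em Generalization of GMM to a continuum of moment conditions.} Econometric Theory, 16.
\bibitem{CK} {\sc Carrasco M., Kotchoni R. (2017).} {\em Efficient estimation using the characteristic function.} Econometric Theory, 33.
\bibitem{Cassels} {\sc Cassels J.W.S. (1959).} {\em An Introduction to the Geometry of Numbers.} Springer.
\bibitem{FM} {\sc Feuerverger A., McDunnough P. (1981).} {\em On the efficiency of empirical characteristic function procedures.} J. R. Stat. Soc. B, 43.
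\bibitem{GM} {\sc Gerencs\'er L., M\'anfay M. (2013).} {\em Identification of finite dimensional linear systems driven by L\'evy processes.} arXiv:1308.1211.
\bibitem{GL} {\sc Gill R.D., Levit B.Y. (1995).} {\em Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.} Bernoulli, 1.
\bibitem{GLP} {\sc Gupta S., Lee J.C.H., Price E. (2023).} {\em High-dimensional location estimation via norm concentration for subgamma vectors.} arXiv:2302.02497.
\bibitem{Hoeffding} {\sc Hoeffding W. (1963).} {\em Probability inequalities for sums of bounded random variables.} Journal of the American Statistical Association, 58.
\bibitem{JB} {\sc Johnson O., Barron A. (2004).} {\em Fisher information inequalities and the central limit theorem.} Probability Theory and Related Fields, 129.
\bibitem{Kreiss} {\sc Kreiss J.-P. (1987).} {\em On adaptive estimation in stationary ARMA processes.} Annals of Statistics, 15.
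\bibitem{LM} {\sc Liu Z., Mu B. (2026).} {\em Asymptotically efficient finite impulse response system identification without noise knowledge.} arXiv:2611.34039.
\bibitem{Ljung} {\sc Ljung L. (1999).} {\em System Identification: Theory for the User (2nd ed.).} Prentice Hall.
\bibitem{Lyu} {\sc Lyubashevsky V. (2009).} {\em Fiat--Shamir with aborts: applications to lattice and factoring-based signatures.} Proceedings of ASIACRYPT.
\bibitem{PW} {\sc Price E., Woodruff D.P. (2013).} {\em Lower bounds for adaptive sparse recovery.} Proceedings of SODA.
\bibitem{Regev} {\sc Regev O. (2009).} {\em On lattices, learning with errors, random linear codes, and cryptography.} Journal of the ACM, 56.
\bibitem{Song} {\sc Song M.J. (2024).} {\em Cryptographic hardness of score estimation.} Proceedings of NeurIPS.
\bibitem{Stam} {\sc Stam A.J. (1959).} {\em Some inequalities satisfied by the quantities of information of Fisher and Shannon.} Information and Control, 2.
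\bibitem{Quantum} {\em The computational cost of learning quantum processes} (2026). arXiv:2612.22786.
\bibitem{Zab} {\sc Zabolotnii S. (2026).} {\em Moment-free Kunchenko stochastic polynomials via empirical characteristic function.} arXiv:2606.16289.
\end{thebibliography}

\end{document}
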